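\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]

\title{Optimal Sample Complexity for Online Decomposition\\ of Moment Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online tensor decomposition recovers the components of a moment $\E[x^{\otimes3}]$ from a stream of samples in $\R^d$. When $x^{\otimes3}$ is $\sigma$-sub-Gaussian, Wang and Anandkumar recover $k$ components with eigenvalues at least $\lambda$, to accuracy $\epsilon$, from $\tilde O(k\sigma^2(d/\epsilon^2+d^2/\lambda^2))$ samples. They conjectured that the factors $k$ and $d$ by which this exceeds streaming PCA are inherent. We determine the optimal sample size in their model, for eigenvalues at most $\sigma$. For bounded rank and condition number it equals, up to logarithms,
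\[
\frac{\sigma^2}{\epsilon^2}\Big(\min\Big\{d^{1/3},\frac\lambda\epsilon\Big\}+\frac\lambda\sigma\,d^{1/3}\Big).
\]
The lower bound holds for all estimators, and a one-pass algorithm with near-linear memory attains it. The rate has three regimes, and in the middle one the error decays as the inverse cube root of the sample size, independently of $d$. A second algorithm handles every rank with $\tilde O(\sigma^2(d^{1/3}/\epsilon^2+d^{2/3}/\lambda^2))$ samples and $\tilde O(dk)$ memory. It is optimal at high accuracy and disproves both parts of the conjecture.
\end{abstract}

\section{Introduction}

Many latent variable models are learned by decomposing a third moment of the data into orthogonal rank-one terms \cite{AGHKT}. In dimension $d$ this moment has $d^3$ entries, so it is preferable to read the samples once and keep only a few vectors. The basic statistical question is how long the stream has to be.

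Wang and Anandkumar \cite{WA} studied this question under the assumption that the vectorized cube of a sample is sub-Gaussian. Their online power method reaches accuracy $d^{-1/2}$ on $k$ components of constant size with $\tilde O(\sigma^2kd^2)$ samples. They observed that their bound is worse than that of streaming PCA \cite{HP} by a factor $k$ in one term and a factor $d$ in the other, and they conjectured that this loss is unavoidable for tensors.

In this paper we show that their bound can be improved to $\tilde O(\sigma^2d^{4/3})$ with the same memory, and that no estimator improves it further by more than logarithms. More generally, we find the optimal sample size at every accuracy when the rank and condition number are bounded. It grows at most like $d^{1/3}$, which is below even the minimax rate for Gaussian tensor noise. The reason is that each observation $x^{\otimes3}$ has rank one, and a sub-Gaussian tensor of rank one cannot carry much noise in many directions at once.

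Our lower bound comes from one explicit family of discrete distributions whose third moments are exactly of low rank. It has three regimes, and an ordinary power step has the optimal error only in the regime of highest accuracy. To match the other two we run power iterations inside narrow bands of the spectrum of $\E[xx^\top]$. These bands are too large to store, so we reach them through stochastic ridge regression on the stream.

\subsection{Related work}

\paragraph{Tensor PCA}
With independent Gaussian entries as noise \cite{MR}, the minimax sample size for orthogonal tensors is of order $\sigma^2d/\epsilon^2$ \cite{AY}. Known efficient methods also need about $\sigma^2d^{3/2}/\lambda^2$ samples to get started \cite{HSS,ADGM}. Recent streaming algorithms for tensor-valued samples use the same vectorized sub-Gaussian condition as we do \cite{DLF}. An analysis that relies on this condition alone covers Gaussian noise, and so cannot go below $\sigma^2d/\epsilon^2$. We are not aware of an earlier lower bound, or of an upper bound sublinear in $d$, for the moment model of \cite{WA}.

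\paragraph{Memory bounds and moment concentration}
Memory can be traded against samples for Gaussian tensors and for nearly Gaussian isotropic vectors \cite{DH,MST}. Section~\ref{sec:dim} explains why those settings differ from ours. It is also known that empirical moment tensors concentrate at a rate set by an effective dimension \cite{Zh}. Such bounds describe plug-in estimates, which our algorithm improves on at coarse accuracy.

\paragraph{Slices, power methods and ridge filters}
We use several known devices. Diagonalizing a random slice goes back to Jennrich; see \cite{LRA}. Isolating one component as the top eigenvector of a random slice is from \cite{AGJ,MSS}, and our deflation estimate follows Lemma B.5 of \cite{AGHKT}. We analyze a noisy matrix product separately from its Gaussian starting vector, as in \cite{JJKNS}. Ridge regression serves as a soft spectral projection in \cite{FMMS}, and we solve it by stochastic gradient descent as in \cite{BM}.

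\subsection{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|w\|_B^2=w^\top Bw$, and $\|Z\|_{L^r}=(\E\|Z\|^r)^{1/r}$. For a symmetric tensor $T$, the expressions $T(I,I,a)$, $T(I,a,b)$ and $T(a,b,c)$ are its contractions with one, two and three vectors. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(d\sigma/\epsilon)$. Memory is counted in real numbers.

The data are i.i.d.\ copies of a vector $x\in\R^d$ satisfying Assumptions 3.1 and 3.2 of \cite{WA}.

\begin{asmp}[Orthogonal moment]\label{a1}
$T:=\E[x^{\otimes3}]=\sum_{i=1}^k\lambda_iv_i^{\otimes3}$, where $\lambda_i>0$ and $V=(v_1,\dots,v_k)$ has orthonormal columns.
\end{asmp}
\begin{asmp}[Sub-Gaussian cube]\label{a2}
$\E\exp\ip{A,x^{\otimes3}-T}\le\exp(\sigma^2\|A\|_F^2/2)$ for every tensor $A$.
\end{asmp}

We work in the noisy regime $\max_i\lambda_i\le\sigma$, which can always be arranged by enlarging $\sigma$. Let $\mathcal P(k,\sigma,\lambda,\kappa)$ be the class of such distributions with all $\lambda_i\in[\lambda,\kappa\lambda]$. Algorithms know these parameters. An output is \emph{$\epsilon$-accurate} if, after relabeling,
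\[
|\hat\lambda_i-\lambda_i|\le\epsilon\quad\text{and}\quad\|\hat v_i-v_i\|\le\epsilon/\lambda_i\qquad\text{for all }i\le k.
\]
For $\epsilon\le c\lambda/\sqrt k$, Proposition 3.1 and Theorem 3.1 of \cite{WA} give this guarantee with $\tilde O(dk)$ memory and
\begin{equation}\label{eq:WA}
\tilde O\big(k\sigma^2d/\epsilon^2+k\sigma^2d^2/\lambda^2\big)
\end{equation}
samples.\footnote{The theorem is printed with the minimum of the two terms. Its proof requires both.} We do not use that result in our proofs.

In our algorithms $\hat T$ denotes the empirical third moment of the next $n$ unread samples. It is never formed, since $\hat T(I,a,b)=\frac1n\sum_t\ip{x_t,a}\ip{x_t,b}x_t$ can be accumulated in $O(d)$ memory.

\section{Effective Dimension of Sub-Gaussian Moment Noise}\label{sec:dim}

Assumption~\ref{a2} appears to allow noise of size $\sigma$ in each of $d^3$ directions. For the cube of a vector it allows much less.

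\begin{lem}[Quadratic forms]\label{lem:quad}
If $B\succeq0$ has eigenvalues $\beta_1\ge\beta_2\ge\cdots$, then for every $r\ge1$,
\[
\|x^\top Bx\|_{L^r}\le Cr\sigma^{2/3}\sum_j\beta_j\,j^{-2/3}.
\]
In particular, the $j$th eigenvalue of $\E[xx^\top]$ is at most $C\sigma^{2/3}j^{-2/3}$. Moreover $\|\E[xx^\top]\|\le2\sigma^{2/3}$ and $\sum_i\lambda_i\le C\sigma\log^{3/2}(2k)$.
\end{lem}

The proof is in Appendix~\ref{app:dim}. We make three remarks.
\begin{enumerate}
\item The squared length of a sample is typically $O(\sigma^{2/3}d^{1/3})$. This is the source of the exponent $1/3$.
\item Isotropic data satisfy Assumption~\ref{a2} only with $\sigma\ge cd$. Our results therefore do not give sublinear sample sizes for such data.
\item Our algorithms use Assumption~\ref{a2} only through the bounds on $x^\top Bx$ and $\|\E[xx^\top]\|$. These also hold for sub-Gaussian \emph{vectors} with a power-law spectrum. Indeed, suppose $\|\ip{a,x}\|_{L^r}^2\le r\|a\|_{\Sigma_0}^2$ for all $a$ and $r\ge2$, where the $j$th eigenvalue of $\Sigma_0$ is at most $\sigma^{2/3}j^{-2/3}$. Then $\|x^\top Bx\|_{L^r}\le2r\,\tr(B\Sigma_0)$, and von Neumann's trace inequality gives the bound.
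\end{enumerate}

\section{Sample Complexity Lower Bound}\label{sec:lower}

Define
\begin{equation}\label{eq:rate}
N_*=\frac{\sigma^2}{\epsilon^2}\Big(\min\Big\{d^{1/3},\frac\lambda\epsilon\Big\}+\frac\lambda\sigma\,d^{1/3}\Big).
\end{equation}

\begin{thm}[Lower bound for all estimators]\label{thm:lower}
Let $d\ge2k$, $\lambda\le c\sigma/k$ and $\epsilon\le\lambda/16$. Suppose an estimator using $N$ samples is $\epsilon$-accurate with probability at least $0.9$ on every distribution in $\mathcal P(k,\sigma,\lambda,1)$. Then $N\ge cN_*$, whatever its memory and running time.
\end{thm}

By Lemma~\ref{lem:quad}, the condition $\lambda\le c\sigma/k$ is needed, up to logarithms, for the class to be nonempty. The three regimes of \eqref{eq:rate} are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Accuracy & Order of $N_*$ & Error after $N$ samples\\
\midrule
$\epsilon\ge\sigma d^{-1/3}$ & $\sigma\lambda d^{1/3}/\epsilon^2$ & $d^{1/6}(\sigma\lambda/N)^{1/2}$\\
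$\lambda d^{-1/3}\le\epsilon\le\sigma d^{-1/3}$ & $\sigma^2\lambda/\epsilon^3$ & $(\sigma^2\lambda/N)^{1/3}$\\
$\epsilon\le\lambda d^{-1/3}$ & $\sigma^2d^{1/3}/\epsilon^2$ & $d^{1/6}\sigma/N^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{The hard distributions}
Let $\delta=\epsilon/\lambda$, fix $1\le m\le d-k$, and put $\tau=m^{-1/3}$ and $h=4\delta m^{-1/6}\le1/4$. Consider vectors
\[
x=(s,\tau\xi_1,\dots,\tau\xi_m,0,\dots,0),\qquad s\in\{\pm1,\pm2\},\quad\xi\in\{\pm1\}^m .
\]
Under the background law $Q_0$, the pair $(s,\xi)$ is uniform. For $\omega\in\{\pm1\}^m$, the signal law $Q_\omega$ takes $s=2$ with probability $(1-h^2)/(3-9h^2)$ and $s=-1$ otherwise. Given $s$, its signs $\xi_j$ are independent with means $sh\omega_j$.

We mix a small amount of $Q_\omega$ into $Q_0$. The law of $s$ makes the third moment exactly of rank one, and $\tau$ is as large as Assumption~\ref{a2} permits. If the mixing weight is $p$, the information in one sample is always at most proportional to $p$. It drops to order $p^2$ when $m\le(4\delta)^{-3}$, because signal samples can then no longer be told apart from the background. These two bounds give the two terms of \eqref{eq:rate}. The details are in Appendix~\ref{app:lower}.

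\section{Matching the Lower Bound in One Pass}\label{sec:upper}

\begin{thm}[Optimal rate at every accuracy]\label{thm:upper}
Let $\epsilon\le\lambda$ and $\ell=\lceil\ell_0+k+\kappa+\log(d\sigma/\epsilon)\rceil$, where $\ell_0$ is a large absolute constant. On every distribution in $\mathcal P(k,\sigma,\lambda,\kappa)$, Algorithm~\ref{alg:band} is $\epsilon$-accurate with probability at least $0.9$. It makes one pass over at most $\ell^CN_*$ samples and uses at most $\ell^Cd$ memory.
\end{thm}

Thus \eqref{eq:rate} is the optimal sample size, up to logarithms, whenever $k$ and $\kappa$ are at most polylogarithmic. In that range the restriction to one pass and near-linear memory costs only logarithms. We have not tried to optimize the powers of $\ell$.

From now on we rescale the data so that $\sigma=1$. The algorithm grows a subspace $U$ until it nearly contains every $v_i$. Let $P$ be the projection onto $U$, and put $x^\perp=(I-P)x$. On $U^\perp$ define
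\[
\Sigma=\E[x^\perp x^{\perp\top}],\qquad R=\gamma(\Sigma+\gamma I)^{-1},\qquad K=R(I-R).
\]
The filter $R$ keeps the directions whose second moment is below $\gamma$, and $K$ keeps those whose second moment is near $\gamma$. Given $y\in U^\perp$, we approximate $Ry$ by $\hat Ry:=r_n$, where
\begin{equation}\label{eq:sgd}
r_0=0,\qquad r_{t+1}=r_t-\eta\big(\ip{x_t^\perp,r_t}x_t^\perp+\gamma(r_t-y)\big).
\end{equation}
We set $\hat K=\hat R(I-\hat R')$, where $\hat R'$ is an independent copy. Every use of $\hat T$, $\hat R$ or $\hat K$ in Algorithm~\ref{alg:band} reads fresh samples.

\begin{algorithm}[t]
\caption{Band-filtered online tensor decomposition}\label{alg:band}
\begin{algorithmic}[1]
\State \textbf{Parameters}: $\eta=\ell^{-C_1}d^{-1/3}$, $n=\lceil\ell^{C_2}N_*\rceil$, and the largest power of two $\gamma_{\min}\le\ell^{-21}\epsilon^2/\lambda$.
\State Set $U=\{0\}$.
\For{$\ell^{25}$ rounds}
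\For{$\gamma=1,\frac12,\frac14,\dots,\gamma_{\min}$}
\State Draw independent $z,z'\sim\mathcal N(0,I_d)$.
\State \underline{Linear probe}: collect $\hat K(I-P)\hat T(I,Pz,Pz')$.
\For{$g\in\{Pz,\ z-\hat R(I-P)z\}$}
\State \underline{Quadratic probe}: draw $w_0\sim\mathcal N(0,I-P)$.
\State Collect $w_0$ and $w_j=\hat K(I-P)\hat T(I,g,w_{j-1})$ for $j=1,\dots,\ell^5$.
\EndFor
\EndFor
\State \underline{Enlargement}: add all collected vectors to $U$.
\EndFor
\State \underline{Diagonalization}: draw $z\sim\mathcal N(0,I_d)$ and form $\hat M=P\,\hat T(I,I,Pz)\,P$ in a basis of $U$.
\State Let $\hat v_1,\dots,\hat v_k$ be its unit eigenvectors of largest absolute eigenvalue, and $\hat\lambda_i=\hat T(\hat v_i,\hat v_i,\hat v_i)$.
\State \textbf{Output}: the pairs $(\hat\lambda_i,\hat v_i)$, with both signs reversed when $\hat\lambda_i<0$.
\end{algorithmic}
\end{algorithm}

The proof is in Appendix~\ref{app:upper}, and the idea is as follows. Suppose the part of $V$ outside $U$ has size $\rho<1/2$. A good share of it lies in some band $\gamma$. By Lemma~\ref{lem:quad}, the squared length of a sample in that band is at most about
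\[
D(\gamma)=\min\{d^{1/3},\gamma^{-1/2}\}.
\]
The linear probe sees a signal $\lambda\rho$ against noise of variance $D(\gamma)/n$. The quadratic probe sees the weaker signal $\lambda\rho^2$, but its noise has variance only $\gamma D(\gamma)/n$. The first is better for $\gamma>\rho^2$ and the second for $\gamma\le\rho^2$. One of them therefore succeeds with about $D(\rho^2)/(\lambda\rho)^2$ samples, which is the first term of \eqref{eq:rate}. The second term is the cost of running \eqref{eq:sgd} at the lowest band in which $V$ can have appreciable mass.

\paragraph{Comparison with the plain power method}
Take the distributions of Section~\ref{sec:lower} with $m=d-k$. Even at the exact eigenvector $v$, the update $\hat T(I,v,v)$ has mean squared error of order $d^{1/3}/n$, because the background alone contributes that much. The unfiltered update is thus of optimal size only when $N_*$ is of order $d^{1/3}/\epsilon^2$.

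\section{Removing the Dependence on the Rank}\label{sec:rank}

Theorem~\ref{thm:upper} loses powers of $k$ and $\kappa$. At high accuracy the filters are unnecessary, and this loss can be avoided. Algorithm~\ref{alg:par} finds all components of nearly equal eigenvalue at once, and all its parallel runs share each batch of samples.

\begin{thm}[Arbitrary rank and condition number]\label{thm:rank}
Let $\epsilon\le\lambda/\sqrt k$. For all $k\le d$ and all $\kappa$, Algorithm~\ref{alg:par} is $\epsilon$-accurate with probability at least $0.9$ on $\mathcal P(k,\sigma,\lambda,\kappa)$. It uses $\tilde O(dk)$ memory and makes one pass over
\[
\tilde O\big(\sigma^2d^{1/3}/\epsilon^2+\sigma^2d^{2/3}/\lambda^2\big)
\]
samples.
\end{thm}

\begin{algorithm}[t]
\caption{Parallel online tensor power method}\label{alg:par}
\begin{algorithmic}[1]
\State \textbf{Parameters}: $\ell=\lceil\ell_0+\log(d/\epsilon)\rceil$ and $n=\lceil\ell^{C_2}(d^{1/3}/\epsilon^2+d^{2/3}/\lambda^2)\rceil$.
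\State Set $Z=0$, stored as a list of rank-one terms.
\For{$\Lambda=1,\ 1-1/\ell,\ (1-1/\ell)^2,\dots$ while $\Lambda\ge\lambda$}
\For{$\ell^2$ repetitions}
\State \underline{Search}: draw $k\ell$ independent pairs $(g,w_0)$ of standard Gaussian vectors.
\State In parallel compute $w_j=(\hat T-Z)(I,g,w_{j-1})$ for $j=1,\dots,\ell^5$.
\State Store every nonzero iterate, normalized, as a candidate.
\EndFor
\State \underline{Screening}: keep the candidates $u$ with $|(\hat T-Z)(u,u,u)|\ge0.99\Lambda$.
\State \underline{Refinement}: in parallel apply $\ell^2$ normalized updates $u\gets(\hat T-Z)(I,u,u)$.
\State Keep a maximal set of the results $\hat v$ with pairwise inner products below $1/2$.
\State \underline{Deflation}: compute all $\hat\lambda=(\hat T-Z)(\hat v,\hat v,\hat v)$, then add the terms $\hat\lambda\hat v^{\otimes3}$ to $Z$.
\EndFor
\State \textbf{Output}: the pairs $(\hat\lambda,\hat v)$ in $Z$.
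\end{algorithmic}
\end{algorithm}

The proof is in Appendix~\ref{app:rank}. The bound improves both terms of \eqref{eq:WA}, and it matches Theorem~\ref{thm:lower} once $\epsilon\le\lambda d^{-1/3}$. In particular it covers the setting of Corollary 3.1 in \cite{WA}, where the earlier bound is $\tilde O(\sigma^2kd^2)$.

\begin{cor}
Let $\lambda=1$ and $\epsilon=d^{-1/2}$. Then $\tilde O(\sigma^2d^{4/3})$ samples and $\tilde O(dk)$ memory suffice. If $d\ge\max\{2k,256\}$ and $\sigma\ge Ck$, every estimator needs $\Omega(\sigma^2d^{4/3})$ samples.
\end{cor}

\section{Conclusion}

Under the assumptions of \cite{WA}, the sample size for decomposing a moment tensor can be reduced to \eqref{eq:rate} and no further. Up to logarithms, we attain this rate at every accuracy for polylogarithmic rank and condition number, and at high accuracy for all ranks and condition numbers. We have not determined the optimal dependence on $k$ and $\kappa$ at coarse accuracy. Our disproof of the conjecture concerns Assumption~\ref{a2} as it was stated, and says nothing about analogous statements for isotropic data.

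\appendix

\section{Proof of Lemma~\ref{lem:quad}}\label{app:dim}

Take $\sigma=1$. For a unit vector $u$, the variable $\ip{u,x}^3$ is $1$-sub-Gaussian about a mean of modulus at most $1$. Hence $\E\ip{u,x}^6\le2$, which gives $\|\E[xx^\top]\|\le2$.

Let $\Pi$ be a projection of rank $m$. The unit sphere of its range has a $1/2$-net of at most $5^m$ points, and $\|\Pi x\|$ is at most twice the maximum of $\ip{u,x}$ over the net. A union bound gives
\begin{equation}\label{eq:proj}
\Pr\big[\|\Pi x\|^2>C(m+t)^{1/3}\big]\le e^{-t}\qquad(t\ge0).
\end{equation}
Thus $\|x^\top\Pi x\|_{L^r}\le Crm^{1/3}$. Let $\Pi_i$ project onto the eigenvectors of $B$ with indices in $[2^i,2^{i+1})$. Since $B\preceq\sum_i\beta_{2^i}\Pi_i$,
\[
\|x^\top Bx\|_{L^r}\le Cr\sum_{i\ge0}\beta_{2^i}2^{i/3}\le Cr\sum_j\beta_jj^{-2/3}.
\]
The eigenvalue bound follows by taking $r=1$ and letting $B$ project onto the top $j$ eigenvectors of $\E[xx^\top]$.

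For the last claim let $t\ge1$. Apply \eqref{eq:proj}, with $t+2j\log(2k)$ in place of $t$, to the span of every set of $j$ components, for all $j\le k$. With probability at least $1-e^{-t}$, for every $j$ the $j$th largest of the numbers $|\ip{x,v_i}|^3$ is at most $C\sqrt{t\log(2k)}/j$. Summing over $j$ and integrating the tail bounds $\sum_i\lambda_i=\E\sum_i\ip{x,v_i}^3$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We keep the notation of Section~\ref{sec:lower}. Let $b_\omega=(1,\tau h\omega,0,\dots,0)$ and $v_\omega=b_\omega/\|b_\omega\|$. Note that $\tau h=4\delta/\sqrt m$ and $\|b_\omega\|^2=1+16\delta^2$. For $0<\lambda'\le1/(2k)$ put
\[
p=\frac{\lambda'(1-3h^2)}{2\|b_\omega\|^3}\le\lambda' .
\]
Let $P_\omega$ be the mixture that gives weight $p$ to $Q_\omega$, weight $\lambda'$ to a point mass at each of the last $k-1$ standard basis vectors, and the remaining weight to $Q_0$. The weight of $Q_0$ is at least $1/2$.

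\begin{lem}\label{lem:valid}
$P_\omega$ satisfies Assumption~\ref{a1} with all eigenvalues equal to $\lambda'$ and with $v_\omega$ as a component. It satisfies Assumption~\ref{a2} with an absolute constant $\sigma_0\ge1$.
\end{lem}
\begin{proof}
The law $Q_0$ is symmetric, so its third moment vanishes. Under $Q_\omega$,
\[
\E s^3=\frac2{1-3h^2}\qquad\text{and}\qquad\E s=h^2\,\E s^3 .
\]
We claim that $\E(s,\xi)^{\otimes3}=(\E s^3)(1,h\omega)^{\otimes3}$. For an entry in which no $\xi_j$ is repeated, this follows from conditional independence. The other entries are $\E[\xi_j^2s]=\E s$ and $\E[\xi_j^2\xi_i]=h\omega_i\E s$, where $i=j$ is allowed. They are correct because $\E s=h^2\E s^3$. So $pQ_\omega$ contributes $\lambda'v_\omega^{\otimes3}$, and the point masses supply the other $k-1$ components.

Now fix $A$ with $\|A\|_F=1$. It suffices to show that $\ip{A,x^{\otimes3}}$ has bounded mean and sub-Gaussian tails, with absolute constants, conditionally on the mixture component and on $s$. This is clear for the point masses. In the other cases the $\xi_j$ are conditionally independent.

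The conditional mean $\mu$ of $x$ has norm at most $3$. The conditional covariance is diagonal, with Frobenius norm at most $\tau^2\sqrt m\le1$. The third central moment is diagonal, with Frobenius norm at most $8\tau^3\sqrt m\le8$. Expanding around $\mu$, the conditional mean of $\ip{A,x^{\otimes3}}$ has modulus at most $27+9+8$.

For the tails, regard $f(\xi)=\ip{A,x^{\otimes3}}$ as a polynomial on $[-1,1]^m$. There $\|x\|^2\le5m^{1/3}$, so
\[
\|\nabla f\|\le3\tau\|x\|^2\le15,\qquad\|\nabla^2f\|\le6\tau^2\|x\|\le14m^{-1/2}.
\]
The function $f(\xi)+7m^{-1/2}(\|\xi\|^2-m)$ is therefore convex and $29$-Lipschitz on the cube, and it equals $f$ at the vertices. Lemma~\ref{lem:tal} gives the tail bound.
\end{proof}

\begin{lem}\label{lem:kl}
If $\omega$ and $\omega'$ differ in one coordinate, then $\KL(P_\omega\|P_{\omega'})\le Ch^2\min\{p,\ p^2e^{4h^2m}\}$.
\end{lem}
\begin{proof}
Given $s$, the two signal laws differ in one sign, whose mean is $\pm sh$ with $|sh|\le1/2$. By joint convexity, $\KL(P_\omega\|P_{\omega'})\le p\,\KL(Q_\omega\|Q_{\omega'})\le Cph^2$.

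For the second bound, the density of $Q_\omega$ with respect to $Q_0$ is $L_\omega=4\pi(s)\prod_j(1+sh\omega_j\xi_j)$, where $\pi$ is the law of $s$ under $Q_\omega$. Since $P_{\omega'}\ge Q_0/2$,
\[
\KL(P_\omega\|P_{\omega'})\le\chi^2(P_\omega\|P_{\omega'})\le2p^2\,\E_{Q_0}(L_\omega-L_{\omega'})^2\le Cp^2h^2(1+4h^2)^{m-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\lambda'=\sigma_0\lambda/\sigma$ and multiply the samples by $(\sigma/\sigma_0)^{1/3}$. By Lemma~\ref{lem:valid} the resulting laws lie in $\mathcal P(k,\sigma,\lambda,1)$.

Select the output vector with the largest first coordinate, and let $\hat\omega$ be the signs of its next $m$ coordinates. If the output is $\epsilon$-accurate, this vector is within $\delta$ of $v_\omega$. Each wrong sign adds at least $8\delta^2/m$ to the squared error, so at most $m/8$ signs are wrong. The expected number of wrong signs is thus at most $(1/8+1/10)m$ for every $\omega$. By Lemma~\ref{lem:assouad}, some neighboring pair has $N\cdot\KL(P_\omega\|P_{\omega'})\ge1/2$.

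We apply Lemma~\ref{lem:kl} twice, using $h^2=16\delta^2m^{-1/3}$ and $p\le\sigma_0\lambda/\sigma$. With $m=d-k$, its first bound gives
\[
N\ge\frac{c\,\sigma d^{1/3}}{\lambda\delta^2}=\frac{c\,\sigma\lambda d^{1/3}}{\epsilon^2}.
\]
With $m=\min\{d-k,\lfloor(4\delta)^{-3}\rfloor\}$ we have $h^2m\le1$, and its second bound gives
\[
N\ge\frac{c\,\sigma^2m^{1/3}}{\lambda^2\delta^2}\ge\frac{c\,\sigma^2}{\epsilon^2}\min\Big\{d^{1/3},\frac\lambda\epsilon\Big\}.
\]
Averaging the two inequalities proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In this appendix and the next, $\sigma=1$, $q=\ell^2$ and $\gamma_0=e^{-q/2}$. We write $a\lesssim b$ if $a\le\ell^Cb$ for an absolute constant $C$ that does not depend on $C_1$ or $C_2$. We choose $C_1$ large, then $C_2$, and finally $\ell_0$. In particular $d$, $n$, $1/\eta$ and $1/\gamma_{\min}$ are at most $e^{q/2}$.

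In Algorithm~\ref{alg:band} there are at most $\ell^2$ values of $\gamma$, and $\dim U\le\ell^{33}$ throughout. This gives the stated sample and memory bounds. The second term of $N_*$ ensures that $\eta\gamma n\ge\ell^3$ for every $\gamma$ used.

\subsection{Noisy power iteration}

\begin{lem}\label{lem:power}
Let $\|\cdot\|_*$ be a norm on a subspace of $\R^d$ with $\|w\|\le\|w\|_*\le e^q\|w\|$. Let $A$ be a linear map of this subspace with a real eigenvalue of modulus $\theta>0$, and suppose $\|A^j\|_*\le\Gamma\theta^j$ for all $j\ge0$. Let $J=\ell^5$, and let $\hat A_1,\dots,\hat A_J$ be independent random linear maps with
\[
\E\|(\hat A_j-A)w\|_*^2\le(\ell^{-9}\theta/\Gamma)^2\|w\|_*^2\qquad\text{for all }w.
\]
Let $w_0$ be an independent standard Gaussian vector and $w_j=\hat A_jw_{j-1}$. With probability at least $0.9$, some nonzero $w_j$ satisfies $\|Aw_j\|_*\ge(1-\ell^{-2})\theta\|w_j\|_*$.
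\end{lem}
\begin{proof}
Scale so that $\theta=1$. Let $b_0$ be a corresponding eigenvector with $\|b_0\|_*=1$, and put $b_j=\hat A_jb_{j-1}$. By Markov's inequality, with probability at least $1-32J^3\ell^{-18}\ge0.99$, every step of both sequences has error at most $1/(4\Gamma J)$ times the norm of its input. On this event, induction gives
\[
\|b_j-A^jb_0\|_*\le\frac1{4J}\sum_{i<j}\|b_i\|_*\le\frac12 .
\]
So $B=\hat A_J\cdots\hat A_1$ has $\|Bb_0\|_*\ge1/2$, while $\|b_0\|\le1$.

For any such $B$, let $f$ be a functional of dual norm one with $f(Bb_0)\ge1/2$. Then $f(Bw_0)$ is Gaussian with standard deviation at least $1/2$, so $\|w_J\|_*\ge0.01$ except with probability $0.02$. Also $\|w_0\|_*\le10\sqrt d\,e^q$ except with probability $0.01$. If the conclusion failed on all these events, we would have
\[
\|w_J\|_*\le\big(1-\ell^{-2}+1/(4J)\big)^J\|w_0\|_*\le10\sqrt d\,e^{q-\ell^3/2}<0.01,
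\]
a contradiction.
\end{proof}

\subsection{The stochastic filters}

Fix $U$ and $\gamma$. On $U^\perp$ define
\[
S=\Sigma+\gamma_0I,\qquad H=S(\Sigma+\gamma I)^{-1},\qquad\|w\|_*^2=w^\top(I+\Sigma/\gamma)w .
\]
All these matrices commute, and $\gamma_0\le\gamma\le1$. Comparing eigenvalues gives $I-R\preceq H\preceq I$, $H\succeq\gamma_0I$, and
\begin{equation}\label{eq:norms}
\|w\|_S^2\le\gamma\|w\|_*^2,\qquad\|Ry\|_S^2\le\gamma\|y\|_H^2,\qquad\|Ry\|_*\le\|y\|,\qquad\|Ky\|_*\le\|y\|_H .
\end{equation}
By Lemma~\ref{lem:quad} and interlacing, the $j$th eigenvalue of $H$ is at most $\min\{1,Cj^{-2/3}/\gamma\}$. Applying that lemma to $H$ and splitting the sum at $j=\gamma^{-3/2}$ gives
\begin{equation}\label{eq:H}
\big\|\,\|x^\perp\|_H^2\big\|_{L^r}\le CrD(\gamma).
\end{equation}
For any random variable $W\ge0$ and any fixed $w\in U^\perp$ we also have
\begin{equation}\label{eq:weight}
\E[W\ip{x,w}^2]\le C\|W\|_{L^q}\|w\|_S^2 .
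\end{equation}
Indeed, the event $W\le e\|W\|_{L^q}$ contributes at most $e\|W\|_{L^q}\|w\|_\Sigma^2$. Its complement has probability at most $e^{-q}$. By H\"older's inequality it contributes at most $\|W\|_{L^4}\|\ip{x,w}^2\|_{L^4}e^{-q/2}\le C\|W\|_{L^q}\gamma_0\|w\|^2$.

\begin{lem}[Filter error]\label{lem:filter}
For fixed $y\in U^\perp$, both $\E\|(\hat R-R)y\|_*^2$ and $\E\|(\hat K-K)y\|_*^2$ are $\lesssim\eta d^{1/3}\|y\|_H^2$.
\end{lem}
\begin{proof}
Let $Q=I-\eta(\Sigma+\gamma I)$, so that $0\preceq Q\preceq(1-\eta\gamma)I$. In \eqref{eq:sgd} we have $\E r_t=(I-Q^t)Ry$, and the fluctuation is
\begin{equation}\label{eq:fluct}
\tilde r_t:=r_t-\E r_t=-\eta\sum_{i<t}Q^{t-1-i}(x_i^\perp x_i^{\perp\top}-\Sigma)r_i .
\end{equation}
The summands are martingale differences. Since $z(1-z)^{2j}\le1/(2j+1)$ on $[0,1]$, we have $\|Q^j(\Sigma+\gamma I)Q^j\|\le1/(\eta(2j+1))$. Using \eqref{eq:weight} with $W=\|x\|^2$, and $\log n\le q$,
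\[
\gamma\,\E\|\tilde r_t\|_*^2\le\eta\sum_{i<t}\frac{\E[\|x_i\|^2\ip{x_i,r_i}^2]}{2(t-i)-1}\le\alpha\max_{i<t}\E\|r_i\|_S^2,\qquad\text{where }\alpha\lesssim\eta d^{1/3}.
\]
We have $\alpha\le1/2$ for large $C_1$. By \eqref{eq:norms}, $\E\|r_i\|_S^2\le\gamma\|y\|_H^2+\gamma\E\|\tilde r_i\|_*^2$. Induction now gives $\E\|\tilde r_t\|_*^2\le2\alpha\|y\|_H^2$. The bias satisfies $\|Q^nRy\|_*^2\le e^{-2\ell^3}\|y\|^2\le\eta\|y\|_H^2$. This proves the first claim.

For the second, let $y'=(I-\hat R')y$. The first claim gives $\E\|y'\|^2\le C\|y\|_H^2$. Apply it again to both terms of $(\hat K-K)y=(\hat R-R)y'+R(R-\hat R')y$.
\end{proof}

For a fixed vector $g$ write $G(g)=\|\ip{x,g}^2\|_{L^{2q}}$, where $x$ is a fresh sample.

\begin{lem}[A slice direction with little noise]\label{lem:g}
Let $g=z-\hat R(I-P)z$ with $z\sim\mathcal N(0,I_d)$. With probability at least $0.99$, $\|\hat R\|\le1$ and $G(g)\lesssim D(\gamma)$.
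\end{lem}
\begin{proof}
Let $\mathcal G$ be the event that $\eta(\|x_t\|^2+\gamma)\le1$ for all $n$ samples of the filter. By Lemma~\ref{lem:quad} with $r=q$, it fails with probability at most $ne^{-q}$. On $\mathcal G$ we have $\|r_{t+1}\|\le(1-\eta\gamma)\|r_t\|+\eta\gamma\|y\|$ for every input $y$. Hence $\|r_t\|\le\|y\|$ and $\|\hat R\|\le1$. It follows that, on $\mathcal G$,
\[
\|(I-\hat R)^\top y\|^2\le2\ip{y,(I-\hat R)y}\le4\|y\|_H^2+2|\ip{y,\tilde r_n}| .
\]
Fix $y$ and expand $\ip{y,\tilde r_n}$ by \eqref{eq:fluct}. Multiply the $i$th term by the indicator of $\|r_i\|\le\|y\|$. This changes nothing on $\mathcal G$, and the terms remain martingale differences. Each has $L^{2q}$ norm $\lesssim\eta\|y\|^2$. By \eqref{eq:weight} with $W=\ip{x_i,r_i}^2$, their conditional variances have sum
\[
\lesssim\eta^2\|y\|^2\sum_{j\ge0}\|Q^jy\|_S^2\le\eta\|y\|^2\|y\|_H^2 .
\]
Lemma~\ref{lem:ros} and $n^{1/(2q)}\le e$ therefore give
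\[
\big\|\mathbf 1_{\mathcal G}\|(I-\hat R)^\top y\|^2\big\|_{L^{2q}}\lesssim\|y\|_H^2+\eta\|y\|^2 .
\]
Given $x$ and $\hat R$, the variable $\ip{x,g}$ is centered Gaussian with variance $\|Px\|^2+\|(I-\hat R)^\top x^\perp\|^2$. Take $y=x^\perp$ above and integrate over $x$, using \eqref{eq:H}, $\dim U\lesssim1$ and $D(\gamma)\ge1$. We obtain $(\E[\mathbf 1_{\mathcal G}G(g)^{2q}])^{1/(2q)}\lesssim D(\gamma)$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Progress in one round}

Let $\Delta=(I-P)V$ have columns $\Delta_1,\dots,\Delta_k$. Put $\rho=\|\Delta\|_F$ and $\rho_0=\ell^{-9}\epsilon/\lambda$. The first term of $N_*$ gives
\begin{equation}\label{eq:budget}
\frac1{\lambda^2}\le N_*\qquad\text{and}\qquad\frac{D(\rho^2)}{\lambda^2\rho^2}\lesssim N_*\quad\text{for }\rho\ge\rho_0 .
\end{equation}

\begin{lem}[Some band carries signal]\label{lem:band}
If $\rho\ge\rho_0$, there are a value $\gamma$ used by the algorithm and an index $i$ such that $\tr(\Delta^\top R\Delta)\le1/4$ and $b:=\Delta_i^\top K\Delta_i\ge\ell^{-5}\rho^2$.
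\end{lem}
\begin{proof}
Write $R_\gamma$ and $K_\gamma$ to show the dependence on $\gamma$. Let $a_i=\Delta_i^\top R_\gamma\Delta_i$ and $a(\gamma)=\sum_ia_i$. With $w=R_\gamma\Delta_i$, orthogonality of the components and \eqref{eq:weight} give
\[
\lambda a_i^2\le T(v_i,w,w)=\E[\ip{x,v_i}\ip{x,w}^2]\le C\ell\|w\|_S^2\le C\ell\gamma a_i .
\]
Thus $a(\gamma)\le C\ell^2\gamma/\lambda$, and so $a(\gamma_{\min})\le\rho_0^2/16$. Since $\|\Sigma\|\le2$, we also have $a(1)\ge\rho^2/3$. The function $a$ is nondecreasing, and $a(2\gamma)\le2a(\gamma)$.

Let $\gamma^*$ be the smallest value used with $a(\gamma^*)\ge\min\{\rho^2,1\}/8$. Then $\gamma^*>\gamma_{\min}$ and $a(\gamma^*)\le1/4$. Comparing eigenvalues shows $R_\gamma-R_{\gamma/2}\preceq K_\gamma$. Telescoping, and using $\rho^2\le k$,
\[
\sum_{\gamma_{\min}<\gamma\le\gamma^*}\ \sum_i\Delta_i^\top K_\gamma\Delta_i\ge\frac{\min\{\rho^2,1\}}{16}\ge\frac{\rho^2}{16k}.
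\]
There are at most $k\ell^2$ terms and $k\le\ell$, so one of them is at least $\ell^{-5}\rho^2$.
\end{proof}

\begin{lem}[One probe succeeds]\label{lem:progress}
If $\rho\ge\rho_0$, then with probability at least $1/2$ the round collects a nonzero $w\in U^\perp$ with $\|\Delta^\top w\|\ge\ell^{-11}\rho\|w\|$.
\end{lem}
\begin{proof}
Take $\gamma$, $i$ and $b$ from Lemma~\ref{lem:band}. For a vector $g$ write $g_j=\ip{g,v_j}$.

\emph{Case 1: $\rho<1/2$ and $\gamma>\rho^2$.} We use the linear probe $w$. Let $g=Pz$ and $g'=Pz'$. Given these vectors, the input to $\hat K$ has mean $\bar y=\sum_j\lambda_jg_jg_j'\Delta_j$. The vectors $(g_j)$ and $(g_j')$ are independent Gaussians with covariance $I-\Delta^\top\Delta\succeq\frac34I$. Given $g$, the variable $\ip{\Delta_i,K\bar y}$ is thus Gaussian with standard deviation at least $\lambda b|g_i|/2$. So with probability at least $0.9$,
\[
|\ip{\Delta_i,K\bar y}|\ge\ell^{-6}\lambda\rho^2,\qquad\|\bar y\|\le\ell^4\lambda\rho,\qquad\|g\|+\|g'\|\lesssim1 .
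\]
Condition on such $g,g'$. By \eqref{eq:H} and H\"older's inequality, the sampling error of the input has mean squared $H$-norm $\lesssim D(\gamma)/n$. Since $D(\gamma)\le D(\rho^2)$, Lemma~\ref{lem:filter}, \eqref{eq:norms} and \eqref{eq:budget} give
\[
\E\|w-K\bar y\|^2\lesssim\eta d^{1/3}\|\bar y\|^2+D(\gamma)/n\lesssim(\ell^{-C_1}+\ell^{-C_2})\lambda^2\rho^2 .
\]
Hence $\|w-K\bar y\|\le\frac12\ell^{-6}\lambda\rho$ with probability at least $0.9$. Then $|\ip{\Delta_i,w}|\ge\frac12\ell^{-6}\lambda\rho^2$ and $\|w\|\le2\ell^4\lambda\rho$, as required.

\emph{Case 2: $\rho\ge1/2$ or $\gamma\le\rho^2$.} We use a quadratic probe. The vector $T(I,K\Delta_i,K\Delta_i)$ lies in the range of $V$ and has norm at least $\lambda b^2$. Let $u$ be its direction. We first show that, with probability at least $0.9$, one of the two choices of $g$ satisfies
\begin{equation}\label{eq:goodg}
|\ip{g,u}|\ge0.01,\qquad\max_j|g_j|\le\ell,\qquad G(g)\,\gamma D(\gamma)\lesssim\lambda^2\rho^4N_* .
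\end{equation}

If $\rho<1/2$, take $g=Pz$. Then $\ip{g,u}$ has standard deviation $\|Pu\|\ge1/2$, and each $g_j$ has standard deviation at most $1$. With probability $0.99$ we have $G(g)\lesssim\|g\|^2\lesssim1$. Finally $\gamma D(\gamma)\le\rho^2D(\rho^2)$, so \eqref{eq:budget} gives the last condition.

If $\rho\ge1/2$, take $g=z-\hat R(I-P)z$. Let $u^\perp=(I-P)u$. Lemma~\ref{lem:band} gives $\ip{u^\perp,Ru^\perp}\le1/4$, and then Lemma~\ref{lem:filter} gives $\ip{u^\perp,\hat Ru^\perp}\le1/2$ with probability $0.99$. Given such an $\hat R$, the standard deviation of $\ip{g,u}$ is
\[
\|u-\hat R^\top u^\perp\|\ge1-\ip{u^\perp,\hat Ru^\perp}\ge1/2 .
\]
When $\|\hat R\|\le1$, each $g_j$ has standard deviation at most $2$. Lemma~\ref{lem:g} gives this bound on $\hat R$, and also $G(g)\gamma D(\gamma)\lesssim\gamma D(\gamma)^2\le1$. With \eqref{eq:budget} this proves \eqref{eq:goodg}.

Now fix $g$ satisfying \eqref{eq:goodg}. Let $M=\sum_j\lambda_jg_j\Delta_j\Delta_j^\top$ and $\theta=\|K^{1/2}MK^{1/2}\|$. Testing on $K^{1/2}\Delta_i$ gives
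\[
\theta\ge|T(g,K\Delta_i,K\Delta_i)|/b\ge0.01\lambda b\ge\ell^{-6}\lambda\rho^2,\qquad\text{while}\qquad\|M\|\le\ell^2\lambda\rho^2 .
\]
The map $A=KM$ has a real eigenvalue of modulus $\theta$. For $j\ge1$ we have $A^j=K^{1/2}(K^{1/2}MK^{1/2})^{j-1}K^{1/2}M$. Since $\|K^{1/2}y\|_*\le\|y\|$, it follows that $\|A^j\|_*\le\ell^8\theta^j$.

One step of the probe applies $\hat A=\hat K\hat M$, where $\hat Mw=(I-P)\hat T(I,g,w)$. By \eqref{eq:norms}, \eqref{eq:H} and \eqref{eq:weight},
\[
\E\|(\hat M-M)w\|_H^2\le\frac1n\E\big[\ip{x,g}^2\|x^\perp\|_H^2\ip{x,w}^2\big]\lesssim\frac{G(g)\,\gamma D(\gamma)}n\|w\|_*^2 .
\]
Write $\hat A-A=(\hat K-K)\hat M+K(\hat M-M)$. Lemma~\ref{lem:filter} and \eqref{eq:goodg} yield
\[
\E\|(\hat A-A)w\|_*^2\lesssim(\ell^{-C_1}+\ell^{-C_2})\theta^2\|w\|_*^2 .
\]
So Lemma~\ref{lem:power} applies with $\Gamma=\ell^8$. With probability at least $0.9$, some nonzero iterate $w$ satisfies
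\[
\tfrac12\theta\|w\|\le\|KMw\|_*\le\|Mw\|\le\ell^2\lambda\rho\,\|\Delta^\top w\| .
\]
Together with the lower bound on $\theta$, this proves the lemma.
\end{proof}

\subsection{Completing the proof}

Adding a nonzero $w\in U^\perp$ to $U$ lowers $\rho^2$ by $\|\Delta^\top w\|^2/\|w\|^2$, and adding further vectors never raises it. By Lemma~\ref{lem:progress}, each round multiplies $\E[\rho^2\mathbf 1\{\rho\ge\rho_0\}]$ by at most $1-\ell^{-22}/2$. After $\ell^{25}$ rounds,
\[
\Pr[\rho\ge\rho_0]\le k\rho_0^{-2}e^{-\ell^3/2}\le0.01 .
\]

Assume $\rho<\rho_0$, and let $M_0=\sum_i\lambda_i\ip{z,v_i}v_iv_i^\top$ for the final vector $z$. With probability $1-O(k^2\ell^{-3})$, the numbers $\lambda_i\ip{z,v_i}$ are at least $\ell^{-3}\lambda$ away from each other and from zero. With probability $0.99$ we have $|\ip{z,v_i}|\le\ell$ and $|\ip{z,\Delta_i}|\le\ell\rho_0$ for all $i$. In that case
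\[
\|PT(I,I,Pz)P-M_0\|\le\sum_i\lambda_i\big(|\ip{z,\Delta_i}|+2|\ip{z,v_i}|\,\|\Delta_i\|\big)\le3\ell^{-6}\epsilon .
\]
The sampling error of $\hat M$ has mean squared Frobenius norm at most $\E\|Px\|^6/n\lesssim1/n$. Since $n\ge\ell^{C_2}/\epsilon^2$, this error is at most $\ell^{-6}\epsilon$ with probability $0.99$.

By Lemma~\ref{lem:dk}, after relabeling each $\hat v_i$ is within $12\ell^{-3}\epsilon/\lambda\le\epsilon/(10\kappa\lambda)$ of $\pm v_i$. Therefore $T(\hat v_i,\hat v_i,\hat v_i)$ is within $0.3\epsilon$ of $\pm\lambda_i$, with the same sign. By Chebyshev's inequality, with probability $0.99$ all $k$ empirical values have further error at most $0.1\epsilon$. As $\epsilon\le\lambda$, the last line of the algorithm corrects the signs. The failure probabilities sum to less than $0.1$. \qed

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

Here $\ell=\lceil\ell_0+\log(d/\epsilon)\rceil$. The algorithm reads $\ell^{O(1)}$ batches and stores $k\ell^{O(1)}$ vectors, which gives the resource bounds. Put $\epsilon_0=\ell^{-4}\epsilon$ and $\zeta=\sqrt k\,\epsilon_0/\lambda\le\ell^{-4}$.

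For a fixed unit vector $u$, Lemmas~\ref{lem:quad} and~\ref{lem:mz} give $\|(\hat T-T)(I,u,u)\|_{L^q}\lesssim d^{1/6}/\sqrt n$. This error is thus at most $\epsilon_0/100$, except with probability $e^{-q}$. Each $u$ is determined before its batch is read. By a union bound we may assume this accuracy in all screening, refinement and deflation steps.

We prove the following statement by induction on the levels. At the start of level $\Lambda$, the tensor $Z$ consists of $\epsilon_0$-accurate estimates of a set $F$ of distinct components, and $\lambda_j\le\Lambda$ for all $j\notin F$. The loop ends with $\Lambda<\lambda$, so this implies the theorem.

\paragraph{Deflation error}
Write $T-Z=T_0-E$ with $T_0=\sum_{j\notin F}\lambda_jv_j^{\otimes3}$. For $j\in F$ let $f_j=\hat v_j-v_j$. Then $\hat\lambda_j\|f_j\|\le2\epsilon_0$ and $\sum_j\|f_j\|^2\le\zeta^2$. For a unit vector $u$ put $u_j=\ip{u,v_j}$, $t_j=\ip{u,f_j}$ and $\varrho^2=\sum_{j\in F}u_j^2$. Then
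\[
E(I,u,u)=\sum_{j\in F}(\hat\lambda_j-\lambda_j)u_j^2v_j+\sum_{j\in F}\hat\lambda_jt_j(2u_j+t_j)v_j+\sum_{j\in F}\hat\lambda_j(u_j+t_j)^2f_j .
\]
The three sums have norms at most $\epsilon_0\varrho$, $2\epsilon_0(2\varrho+\zeta)$ and $2\epsilon_0(\varrho+\zeta)^2$. Hence
\begin{equation}\label{eq:defl}
\|E(I,u,u)\|\le C\epsilon_0(\varrho+\zeta).
\end{equation}

Call $g$ \emph{typical} if $|\ip{g,v_j}|\le\ell$ and $|\ip{g,f_j}|\le\ell\|f_j\|$ for all $j\in F$, and $\|\ip{x,g}^2\|_{L^q}\lesssim d^{1/3}$. By Gaussian tails, Lemma~\ref{lem:quad} and Markov's inequality, a standard Gaussian $g$ is typical except with probability $5ke^{-q/2}$. For typical $g$, the numbers $\mu_j=\hat\lambda_j\ip{g,\hat v_j}$ satisfy $|\mu_j-\lambda_jg_j|\le3\ell\epsilon_0$ and $|\mu_j|\|f_j\|\le4\ell\epsilon_0$. We have
\[
E(I,I,g)=\sum_{j\in F}\big[(\mu_j-\lambda_jg_j)v_jv_j^\top+\mu_j(v_jf_j^\top+f_jv_j^\top)+\mu_jf_jf_j^\top\big].
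\]
Using the Frobenius norm for the cross terms, we get
\begin{equation}\label{eq:slice}
\|E(I,I,g)\|\le15\ell\sqrt k\,\epsilon_0\le\ell^{-2}\lambda .
\end{equation}

\paragraph{Search}
Fix $i\notin F$ with $\lambda_i\ge(1-1/\ell)\Lambda$, and let $t=\sqrt{2\log(4k)}$. Consider the event that $g_i\ge(1+3/\ell)t$ and $|g_j|\le t$ for all $j\ne i$. Since $t^2=O(\ell)$, Gaussian tail estimates and independence show that it has probability at least $c/(k\sqrt\ell)$. So with probability at least $0.9$, one of the $k\ell$ draws in a repetition is typical and lies in this event.

Fix such a $g$. The matrix $A_0=T_0(I,I,g)$ has eigenvalue $\mu=\lambda_ig_i\ge\lambda$ at $v_i$, and its other eigenvalues have modulus at most $\mu/(1+1/\ell)$. The search iterates a noisy version of the symmetric matrix $A=A_0-E(I,I,g)$. The noise on a unit vector $w$ has mean square at most
\[
\tfrac1n\E[\ip{x,g}^2\|x\|^2\ip{x,w}^2]\lesssim d^{2/3}/n\le\ell^{-C_2}\lambda^2 .
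\]
Apply Lemma~\ref{lem:power} with the Euclidean norm and $\Gamma=1$. By \eqref{eq:slice}, with probability at least $0.9$ some candidate $u$ has $\|A_0u\|\ge(1-3\ell^{-2})\mu$. The eigenvalue gap then forces $1-u_i^2\le6/\ell$.

The $\ell^2$ repetitions are independent given $Z$, so they all miss component $i$ with probability at most $2^{-q}$. A union bound covers all components and levels.

\paragraph{Screening}
A candidate as above has $|T_0(u,u,u)|\ge(1-C/\ell)\Lambda$, so by \eqref{eq:defl} it is kept. Conversely, every kept candidate satisfies
\[
0.98\Lambda\le|T_0(u,u,u)|\le\max_{j\notin F}\lambda_j|u_j| .
\]
It therefore has $|u_j|\ge0.98$ and $\lambda_j\ge0.98\Lambda$ for a unique $j\notin F$.

\paragraph{Refinement}
Let $\phi$ be the angle between a kept vector $u$ and the line through this $v_j$, so that $\tan\phi\le0.21$. The vector $T_0(I,u,u)$ equals $\lambda_j\cos^2\phi\cdot v_j$ plus an orthogonal vector of norm at most $\Lambda\sin^2\phi$. By \eqref{eq:defl}, the update has error at most $\nu=\epsilon_0/100+C\epsilon_0(\sin\phi+\zeta)$. The new vector thus has positive inner product with $v_j$, and its angle satisfies
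\[
\tan\phi'\le\frac{\Lambda\sin^2\phi+\nu}{\lambda_j\cos^2\phi-\nu}\le\frac{\tan\phi}4+\frac{2\nu}{\lambda_j}\le\frac{\tan\phi}2+\frac{\epsilon_0}{25\lambda_j}.
\]
After $\ell^2$ updates, $\|\hat v-v_j\|\le\tan\phi\le\epsilon_0/(10\lambda_j)$. Also $|\hat\lambda-\lambda_j|\le3\Lambda\tan^2\phi+\nu\le\epsilon_0$.

Two refined vectors have inner product at least $1/2$ exactly when they estimate the same component. Each newly found component is therefore added to $Z$ once, and these include all $i\notin F$ with $\lambda_i\ge(1-1/\ell)\Lambda$. This completes the induction. \qed

\section{Technical lemmas}

\begin{lem}[Convex concentration \cite{Ta}]\label{lem:tal}
Let $\xi$ have independent coordinates in $[-1,1]$, and let $f$ be convex and $L$-Lipschitz on $[-1,1]^m$. Then $\Pr[|f(\xi)-\E f(\xi)|\ge t]\le Ce^{-ct^2/L^2}$ for all $t\ge0$.
\end{lem}

\begin{lem}[Assouad's lemma with Pinsker's inequality; Theorem 2.12 in \cite{Ts}]\label{lem:assouad}
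Suppose $\KL(P_\omega\|P_{\omega'})\le\alpha$ whenever $\omega,\omega'\in\{\pm1\}^m$ differ in one coordinate. For every estimator $\hat\omega$ based on $N$ samples, there is an $\omega$ at which its expected Hamming error is at least $\frac m2(1-\sqrt{N\alpha/2})$.
\end{lem}

\begin{lem}[Martingale Rosenthal inequality \cite{Hi}]\label{lem:ros}
Let $X_i$ be real martingale differences whose conditional variances sum to at most $s^2$ almost surely. For $r\ge2$,
\[
\Big\|\sum_iX_i\Big\|_{L^r}\le Cr\Big(s+\Big(\sum_i\E|X_i|^r\Big)^{1/r}\Big).
\]
\end{lem}

\begin{lem}[Symmetrization and the Kahane--Khintchine inequality \cite{LT}]\label{lem:mz}
For i.i.d.\ random vectors $Y_t$ in a Euclidean space and $r\ge2$,
\[
\Big\|\frac1n\sum_{t=1}^n(Y_t-\E Y_t)\Big\|_{L^r}\le C\sqrt{r/n}\,\|Y_1\|_{L^r}.
\]
\end{lem}

\begin{lem}[Weyl and Davis--Kahan; see \cite{YWS}]\label{lem:dk}
The ordered eigenvalues of symmetric matrices $A$ and $A+E$ differ by at most $\|E\|$. If a simple eigenvalue of $A$ is at distance at least $s$ from the others, then the corresponding unit eigenvectors of $A$ and $A+E$ differ, up to sign, by at most $2^{3/2}\|E\|/s$.
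\end{lem}

\end{document}
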